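\documentclass{article}
\usepackage{amsmath,amssymb}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\eps{\varepsilon}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}[section]

\title{Dyadic skip-sampling: inference for ratio statistics\\ of linear processes without a limit law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subsampling, in the time domain or the frequency domain, presupposes that the normalized statistic has a limit law. We show that this requirement can be dropped for ratio statistics of linear processes. Skip-sampling with Walsh characters produces $q-1$ estimates, where $q$ is a fixed power of two. They cut the line into $q$ intervals, each of which contains the parameter with probability tending to $1/q$. No model, rate or tail index is estimated, and the i.i.d.\ innovations need not be symmetric or belong to a domain of attraction. A logarithmic moment suffices when the filter and the Fourier coefficients of the weights decay exponentially. Polynomial decay, including long memory, is allowed under a corresponding moment condition of order at most two. For finite filters, trigonometric polynomial weights and sample size $T$, the coverage error is $O(T^{-1/60})$ uniformly over all continuous innovation laws.
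\end{abstract}

\section{Introduction}

The sample autocorrelations of a short-memory linear process with finite variance have a limit law that does not involve the innovation distribution; see Anderson and Walker (1964). Other ratio statistics share this property, which makes them the main application of resampling in the frequency domain. Dahlhaus and Janas (1996) treated the periodogram bootstrap. McElroy and Politis (2022) introduced {\it skip-sampling}, which recomputes a statistic on every $q$th ordinate of the Discrete Fourier Transform (DFT). Their general theorem assumes a limit law, a known rate and asymptotic independence of the skip-samples. Their application to ratio statistics assumes moments of all orders.

With infinite variance, both the rate and the limit depend on the tails of the innovations; see Davis and Resnick (1986) and Mikosch et al.\ (1995). The available remedies include the $m$-out-of-$n$ bootstrap of Davis and Wu (1997) and the self-normalized subsampling of McElroy and Jach (2012). The closest work is by Cavaliere et al.\ (2016), who validate a permutation sieve bootstrap even in cases where an unconditional limit law may not exist. They require an invertible filter, fit an autoregression of growing order, and assume regularly varying tails, as do the other papers in this paragraph. The general subsampling theory of Politis and Romano (1994) has no tail assumption, but it takes the limit law as given.

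The present paper shows that a variant of skip-sampling needs no limit law, no rate and no independence between skip-samples. A skip-sample is the Fourier transform of a sum of $q$ data blocks, weighted by a character of the cyclic group. We use the characters of the dyadic group instead. The resulting statistics can be strongly dependent, but their joint law is asymptotically invariant under a group of $q$ sign changes, and this is enough to calibrate a confidence interval.

The main result, Theorem~\ref{thm:main}, gives asymptotically exact intervals for ratio parameters of a linear process whose filter is unknown and may be infinite, two-sided and non-invertible. For exponentially decaying filters and weights, the only moment condition is $\EE\log^+|Z_0|<\infty$ on the innovations. Cancellations aside, this is the condition for a stationary ARMA process to exist (Brockwell and Lindner, 2010). Long memory and discontinuous weights are covered under Assumption (L2) below, which still permits infinite variance. The intervals have length $O_P(T^{-1/2})$, and they shrink faster under regularly varying tails of index below two. Linearity and a fixed $q$ are assumed throughout.

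Several ingredients have earlier sources. The passage from sign changes to intervals is the typical value theorem of Hartigan (1969), and the design is that of the balanced half-samples of McCarthy (1969). Canay et al.\ (2017) use approximate symmetry for testing, assuming a weak limit. Kuchibhotla et al.\ (2024) obtain rate-free intervals from independent, nearly median-unbiased estimates. What is new here is the invariance itself, and the comparison inequality behind it (Theorem~\ref{thm:compare}), which holds for every distribution. Its treatment of large and small terms is in the spirit of Kolmogorov (1956). Bhattacharya et al.\ (2022) use a related graph decomposition to find the limit laws of quadratic forms with finite variance.

Section~\ref{se:setup} gives the construction, Section~\ref{se:key} proves the invariance, and Section~\ref{se:examples} contains the applications.

\section{Problem setup}\label{se:setup}

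\subsection{Linear processes and ratio parameters}

We observe $X_1,\ldots,X_T$ from
\[
X_t=\mu+\sum_{k\in\ZZ}\psi_kZ_{t-k},
\]
where the $Z_t$ are i.i.d.\ and the $\psi_k$ are real and not all zero. Put $f(\lambda)=|\sum_k\psi_ke^{-ik\lambda}|^2$ and $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}g$. A {\it weight} is a bounded, even, real function $g$ on $[-\pi,\pi]$; its Fourier coefficients are denoted by $g_h$.

\medskip\noindent{\bf Assumption (L)}: $Z_0$ is not constant, and one of the following holds for some $\beta>0$.
\begin{itemize}
\item[(L1)] $\EE\log^+|Z_0|<\infty$ and $\psi_k=O(e^{-\beta|k|})$. Every weight in use satisfies $g_h=O(e^{-\beta|h|})$.
\item[(L2)] $\EE|Z_0|^\delta<\infty$ for some $\delta\in(0,2]$, with $\EE Z_0=0$ if $\delta>1$. Also $\psi_k=O(|k|^{-\beta})$, where
\[
\min(\beta,2\beta-1)>2/\delta-1/2 .
\]
Every weight in use satisfies $g_h=O(|h|^{-\max(\beta,1)})$.
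\end{itemize}
Under (L2) we have $\beta\delta>1$, so the series for $X_t$ converges almost surely in both cases. When $\delta>4/3$, (L2) admits all weights of bounded variation and fractional integration of any order below $3/4-1/\delta$. For $\delta=2$ this is the familiar bound $1/4$.

The parameter of interest is
\begin{equation}\label{eq:theta}
\theta=\langle pf\rangle/\langle mf\rangle,\qquad\text{where }\langle mf\rangle>0\text{ and }(p-\theta m)f\not\equiv0 .
\end{equation}
Here $p$ and $m$ are weights, and $\not\equiv0$ means nonzero on a set of positive measure. With $m=1$, the choice $p(\lambda)=\cos h\lambda$ gives the autocorrelation $\sum_k\psi_k\psi_{k+h}/\sum_k\psi_k^2$. An indicator $p$ gives a value of the normalized spectral distribution function.

\subsection{Skip-sampling with Walsh characters}

Let $T=bq$, with $q$ fixed and $b\to\infty$, and write $[b]=\{1,\ldots,b\}$. At the frequencies $\lambda=2\pi(\ell q+j)/T$ of the $j$th skip-sample,
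\[
\sum_{t=1}^TX_te^{-it\lambda}=\sum_{t=1}^be^{-it\lambda}\sum_{k=0}^{q-1}e^{-2\pi ijk/q}X_{kb+t}.
\]
We change the characters in the inner sum. Let $q\ge2$ be a power of two, and let $G=\{0,\ldots,q-1\}$ with the operation $\oplus$ of binary addition without carries. Its characters are $\chi_j(k)=(-1)^{j\cdot k}$, where $j\cdot k$ is the inner product of the binary digits. The $j$th {\it dyadic skip-sample} is the real series
\[
Y^{(j)}_t=q^{-1/2}\sum_{k\in G}\chi_j(k)X_{kb+t},\qquad t\in[b].
\]
For $q=2$ the two sets of characters coincide. We use only $j\ne0$, so that $\mu$ cancels.

If $I^{(j)}$ is the periodogram of $Y^{(j)}$, without mean correction, set
\[
A_j(g)=b\,\langle gI^{(j)}\rangle=\sum_{s,t\in[b]}g_{s-t}Y^{(j)}_sY^{(j)}_t .
\]
For $r\in G\setminus\{0\}$ let $J_r=\{j:\chi_j(r)=-1\}$, and define
\[
D_r(g)=\sum_{j\in J_r}A_j(g),\qquad \widehat\theta_r=D_r(p)/D_r(m).
\]
Equivalently, $\widehat\theta_r$ is obtained by subtracting block $k\oplus r$ from block $k$, pooling the periodograms of these differences over $k$, and forming the ratio statistic. The ordered estimates are $\widehat\theta_{(1)}\le\cdots\le\widehat\theta_{(q-1)}$.

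\subsection{Reduction to the innovations}

For $j\neq0$ and $t\in\ZZ$ put $W^{(j)}_t=q^{-1/2}\sum_k\chi_j(k)Z_{kb+t}$, so that $Y^{(j)}_t=\sum_u\psi_{t-u}W^{(j)}_u$. Half of the signs $\chi_j(k)$ are negative, so all the $W_t^{(j)}$ have the law of one symmetric variable $W$. For fixed $j$ they are independent over $t\in[b]$.

Given an integer $H\ge1$, call $\mathcal E=\{(s,t):1\le s<t\le b,\ t-s\le H\}$ the set of {\it edges}. Let $c_l=c_l(g)$ be the Fourier coefficients of $gf$, and put
\[
\Gamma_j=\sum_{t\in[b]}(W_t^{(j)})^2,\qquad B_j(g)=2\sum_{(s,t)\in\mathcal E}c_{t-s}W_s^{(j)}W_t^{(j)} .
\]

\begin{Proposition}\label{prop:reduce}
Assume (L), fix $\eps\in(0,1/2)$ and let $H=\lceil\eps b\rceil$. Then, for $j\ne0$,
\[
A_j(g)=\langle gf\rangle\Gamma_j+B_j(g)+o_P(\sqrt b).
\]
The $c_l$ decay exponentially under (L1). Under (L2) they are $O(|l|^{-\gamma})$ for some $\gamma>1/\delta$.
\end{Proposition}

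\paragraph{Proof of Proposition \ref{prop:reduce}.}
The remainder is $\sum_{u,v\in\ZZ}\Omega_{uv}W_u^{(j)}W_v^{(j)}$, read as the limit of its square partial sums, where
\begin{equation}\label{eq:Omega}
\Omega_{uv}=\sum_{s,t\in\ZZ}\psi_{s-u}g_{s-t}\psi_{t-v}\Big({\bf 1}\{s,t\in[b]\}-{\bf 1}\{u,v\in[b],\ |u-v|\le H\}\Big).
\end{equation}
Call $\ell=|u-s|+|s-t|+|t-v|$ the length of a term, and let $\rho(u)=1+\min(|u|,|u-b|)$. A term can be nonzero for two reasons. Either $u,v\in[b]$ and $\ell>H$, or some but not all of $u,s,t,v$ lie in $[b]$. In the second case the interval spanned by these points contains $0$ or $b$, so $\rho(u),\rho(v)\le1+\ell$. In both cases $\rho(u),\rho(v)\le1+\ell/\eps$. Hence, with
\[
\Psi(R)=\sup_{u,v}\sum_{s,t:\ \ell\ge R}|\psi_{s-u}g_{s-t}\psi_{t-v}|,
\]
we have $|\Omega_{uv}|\le\Psi(\eps\max(\rho(u),\rho(v))-\eps)$. Also $|c_l|\le\Psi(|l|)$.

Under (L1), $\Psi$ decays exponentially. The remainder is then at most $C(\sum_ue^{-\beta'\rho(u)}|W^{(j)}_u|)^2$ in absolute value, for some $\beta'>0$. The inner sum is bounded by a sum of $2q$ variables distributed as $\sum_ue^{-\beta'|u|}|Z_u|$, which is finite by the logarithmic moment. So the remainder is $O_P(1)$.

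Under (L2), choose $\gamma$ with $2/\delta-1/2<\gamma<\min(\beta,2\beta-1,2/\delta)$; then $\gamma>1/\delta$. Consider the terms whose longest step, among $|u-s|,|s-t|,|t-v|$, lies in $[R,2R)$. Given $u$ and $v$, that step is determined by the other two. Bound its factor by the maximum and sum over the other two steps. This gives $CR^{-\beta}$ if $\beta>1$, and $CR^{1-2\beta}\log^2(2+R)$ if $\beta\le1$. Summing over dyadic $R$ yields $\Psi(R)\le C(1+R)^{-\gamma}$.

Use this bound when $\rho(u),\rho(v)\le2b$, and otherwise use (\ref{eq:Omega}) directly with $\sum_{|h|<b}|g_h|\le C\log b$. We get $|\Omega_{uv}|\le C(x_ux_v+x_u'x_v''+x_u''x_v')$, where
\[
x_u=\rho(u)^{-\gamma/2}{\bf 1}\{\rho(u)\le2b\},\quad x'_u=\rho(u)^{-\beta}{\bf 1}\{\rho(u)>2b\},\quad x_u''=\log b\sum_{t\in[b]}|\psi_{t-u}| .
\]
The sums of the $\delta$th powers of these sequences are at most $Cb^{1-\gamma\delta/2}$, $Cb^{1-\beta\delta}$ and $Cb^{1+\delta\max(1-\beta,0)}\log^{2\delta}b$, respectively. Therefore, using Cauchy--Schwarz for the second bound,
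\[
\sum_{u,v}|\Omega_{uv}|^\delta\le Cb^{2-\gamma\delta},\qquad \sup_{h\in\ZZ}\sum_u|\Omega_{u,u+h}|^{\delta/2}\le Cb^{1-\gamma\delta/2}.
\]
The remainder is a linear combination of the $q^2$ sums $\sum_{u,v}\Omega_{uv}Z_{kb+u}Z_{k'b+v}$. In each, the part with $kb+u\ne k'b+v$ has $\delta$th absolute moment at most $Cb^{2-\gamma\delta}$. This follows from subadditivity if $\delta\le1$, and otherwise from two applications of the martingale inequality of von Bahr and Esseen (1965). The part with $kb+u=k'b+v$ has absolute moment of order $\delta/2$ at most $Cb^{1-\gamma\delta/2}$, by subadditivity. So the remainder is $O_P(b^{2/\delta-\gamma})=o_P(\sqrt b)$. $\quad\Box$

\section{Dyadic skip-sampling: the key invariance results}\label{se:key}

Arrange $Z_1,\ldots,Z_T$ in the i.i.d.\ columns $\zeta_t=(Z_{kb+t})_{k\in G}$, $t\in[b]$. Permuting column $t$ by $k\mapsto k\oplus\sigma_t$ preserves the joint law, and it multiplies $W_s^{(j)}W_t^{(j)}$ by $\chi_j(\sigma_s\oplus\sigma_t)$. Take the $\sigma_t$ i.i.d.\ uniform on $G$. If the edge labels $\sigma_s\oplus\sigma_t$ were independent, we could add a fixed $a\in G$ to all of them, and $(B_j)_j$ would have the same law as $(\chi_j(a)B_j)_j$. The labels are independent on a forest, but they sum to zero around each cycle. The next theorem shows that cycles are negligible, whatever the law of the columns.

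A {\it rectangle} is a product of intervals of any type, including points and half-lines.

\begin{Theorem}\label{thm:compare}
Let $\zeta_1,\ldots,\zeta_b$ be i.i.d.\ in any measurable space. For $i\le d$ and $l\le H$, let $y_{i,l}(z,z',x)$ be real measurable functions whose sum over $x\in G$ is zero. For $e=(s,t)\in\mathcal E$ put $y_{ie}(x)=y_{i,t-s}(\zeta_s,\zeta_t,x)$. Let all $\sigma_t$ and $\xi_e$ be independent, uniform on $G$ and independent of $\zeta$, and set
\[
S_i=\sum_{e=(s,t)\in\mathcal E}y_{ie}(\sigma_s\oplus\sigma_t),\qquad S_i^*=\sum_{e\in\mathcal E}y_{ie}(\xi_e).
\]
Then for every rectangle $\mathcal R\subset\RR^d$,
\[
|\PP(S\in\mathcal R)-\PP(S^*\in\mathcal R)|\le C\,(H/b)^{1/60},
\]
where $C$ depends only on $q$ and $d$.
\end{Theorem}

Write $\|y\|^2=q^{-1}\sum_xy(x)^2$. If $y$ sums to zero, then $\max y-\min y\ge2\|y\|$. So when $\|y\|\ge\lambda>0$, the variable $y(\xi)$ lies in a given closed interval of length $\lambda$ with probability at most $1-1/q$. The Kolmogorov--Rogozin inequality (Petrov, 1975, Chapter III) now gives the following fact.

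\medskip\noindent{\bf (KR)} If $\|y_{ie}\|\ge\lambda>0$ for at least $K$ edges, then $\sup_z\PP(z\le S_i^*\le z+\lambda\mid\zeta)\le C(q/K)^{1/2}$.

\paragraph{Proof of Theorem \ref{thm:compare}.}
Let $\eps=(H/b)^{1/60}$. We may assume that $\eps$ is smaller than a constant depending on $q$ and $d$. Put
\[
K=\lceil\eps^{-2}\rceil,\qquad\Lambda=d(K+1),\qquad\eta=\eps^{12},\qquad\kappa=\eps^{17}.
\]

{\it Step 1: self-normalization.}
For $\mathcal A\subset\mathcal E$, let $\tau_i(\mathcal A)^2$ be the sum of the numbers $\|y_{ie}\|^2$, $e\in\mathcal A$, after the $K$ largest have been deleted. For $e\in\mathcal A$ put
\[
w_e(\mathcal A)=\sum_{i=1}^d\min\{1,\|y_{ie}\|^2/\tau_i(\mathcal A)^2\},
\]
with $0/0=0$ and $x/0=\infty$ for $x>0$. Write $\tau_i=\tau_i(\mathcal E)$, and call $w_e=w_e(\mathcal E)$ the {\it mass} of $e$. Since $\tau_i(\mathcal A)$ increases with $\mathcal A$,
\begin{equation}\label{eq:mass}
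w_e\le w_e(\mathcal A),\qquad\sum_{e\in\mathcal A}w_e(\mathcal A)\le\Lambda,\qquad \|y_{ie}\|^2\le w_e\tau_i^2\ \text{ if }w_e<1 .
\end{equation}

{\it Step 2: two configurations have little mass.}
Let $\Delta_2$ be the sum of $w_ew_{e'}$ over unordered pairs of vertex-disjoint edges whose four endpoints lie within $5H$ consecutive integers. Let $\Delta_3$ be the sum of $(w_ew_{e'}w_{e''})^{1/2}$ over triangles. We claim that
\begin{equation}\label{eq:Delta}
\EE\Delta_2\le C\Lambda^2H/b,\qquad\EE\Delta_3\le C\Lambda^{3/2}(H/b)^{1/2}.
\end{equation}
Lay consecutive windows of $10H$ integers inside $[b]$ in three ways: rightwards from $1$, rightwards from $5H+1$, and leftwards from $b$. Every pair or triangle counted above lies in one of these windows. So it suffices to treat one family, which has $N\ge b/(20H)$ disjoint windows.

Color the $10H$ positions of a window independently and uniformly with the colors $1,2,3$, independently of $\zeta$. Use the same pattern in all $N$ windows. Let $\mathcal A_{kk'}$ consist of the edges that lie inside a window and have endpoint colors $k$ and $k'$, in either order. Let $U^\nu_{kk'}$ be the sum of $w_e(\mathcal A_{kk'})$ over those in window $\nu$. Given the coloring, $U^1_{kk'},\ldots,U^N_{kk'}$ are exchangeable with sum at most $\Lambda$, so each has mean at most $\Lambda/N$. Moreover, they depend only on the $\zeta_t$ of colors $k$ and $k'$.

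A given disjoint pair in a window is colored $11$ and $22$ with probability at least $3^{-4}$. By (\ref{eq:mass}) and conditional independence, the family contributes at most
$81\sum_\nu\EE[U_{11}^\nu U_{22}^\nu]\le81\Lambda^2/N$ to $\EE\Delta_2$.

For triangles we use the Loomis--Whitney inequality
\[
\int F_1(x,y)F_2(y,z)F_3(x,z)\le\|F_1\|_2\|F_2\|_2\|F_3\|_2,
\]
which holds for any product measure by two applications of Cauchy--Schwarz. With counting measure, it bounds the contribution of the three-colored triangles in window $\nu$ by $(U^\nu_{12}U^\nu_{23}U^\nu_{13})^{1/2}$. With the laws of the three color classes of $\zeta$, it bounds the mean of this quantity by $(\Lambda/N)^{3/2}$. A triangle is three-colored with probability $2/9$. Summing over $\nu$ completes the proof of (\ref{eq:Delta}).

The bounds in (\ref{eq:Delta}) are $C\eps^{56}$ and $C\eps^{27}$. So with probability at least $1-C\eps$,
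\begin{equation}\label{eq:good}
\Delta_2\le\kappa^2,\qquad\Delta_3\le\kappa^{3/2}.
\end{equation}
From now on we condition on a value of $\zeta$ satisfying (\ref{eq:good}).

{\it Step 3: the large terms form stars.}
Let $\mathcal I_n=\{(n-1)H+1,\ldots,nH\}$. Let {\it cell} $n$ consist of the edges with left endpoint in $\mathcal I_n$; its vertices lie in $\mathcal I_n\cup\mathcal I_{n+1}$. Call a cell {\it heavy} if its mass is at least $\eta$. Choose a maximal set of heavy cells whose indices differ pairwise by at least $2$, and call them {\it centers}. There are at most $\Lambda/\eta$ centers. Their indices in fact differ by at least $4$, by (\ref{eq:good}) and $\eta^2>\kappa^2$.

The {\it core} of center $n$ is the union of cells $n-1,n,n+1$, and its {\it buffers} are cells $n\pm2$. Each buffer has mass at most $\kappa^2/\eta\le\kappa$. All cells outside the cores and buffers are called {\it light}; by maximality, each has mass below $\eta$. Distinct cores share no vertex with each other or with a light cell.

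We claim that each core has a vertex such that the edges of the core avoiding it have mass at most $4\kappa$. Since the core has mass at least $\eta$, averaging in (\ref{eq:good}) gives an edge $uv$ such that the core edges avoiding both $u$ and $v$ have mass at most $2\kappa^2/\eta\le\kappa$. For $x\ne u,v$ let $\alpha_x$ and $\alpha'_x$ be the masses of $ux$ and $vx$, taken as zero for pairs outside the core. If $\sum\alpha_x\le2\kappa$, choose $v$. If $\sum\alpha'_x\le2\kappa$, choose $u$. Otherwise, the bound
\[
\sum_x\alpha_x\sum_{z\ne x}\alpha'_{z}\le\kappa^2
\]
gives an $x$ with $\sum_{z\ne x}\alpha'_z\le\kappa/2$. Then $\alpha'_x\ge\kappa$, and the same bound gives $\sum_{z\ne x}\alpha_z\le\kappa$. So all but $3\kappa$ of the mass lies on the triangle $uvx$. By (\ref{eq:good}) one of its sides has mass at most $\kappa$ in the core, and we choose the opposite vertex. This proves the claim.

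Let $\mathcal F$ consist of the edges of each core that contain its chosen vertex. Let $\mathcal L$ be the union of the light cells, and let $\mathcal D$ consist of all other edges. Then $\mathcal F$ is a forest sharing no vertex with $\mathcal L$, and $\mathcal D$ has mass at most $6\kappa\Lambda/\eta\le C\eps^3$.

{\it Step 4: comparison.}
Split $S=S^{\mathcal F}+S^{\mathcal L}+S^{\mathcal D}$, and likewise $S^*$. The labels on a forest are i.i.d.\ uniform, so the two $\mathcal F$-parts have the same law. Each is independent of the corresponding $\mathcal L$-part. Any two labels are independent, so corresponding parts of $S$ and $S^*$ have the same covariance matrix. By (\ref{eq:mass}) and Chebyshev's inequality, $\PP(|S_i^{\mathcal D}|>\eps\tau_i)\le C\eps$, and likewise for $S^*$. If $\tau_i=0$, the $i$th coordinates of the $\mathcal L$-parts and $\mathcal D$-parts vanish.

In either sum, let $V_n$ be the contribution of light cell $n$, with coordinate $i$ divided by $\tau_i$. Put $V_n=0$ for other cells. Each coordinate of $V_n$ is a polynomial of degree at most $2\log_2q$ in independent random signs. Such a polynomial of degree $k$ has $L^4$ norm at most $3^{k/2}$ times its $L^2$ norm (O'Donnell, 2014, Chapter 9). Hence, by (\ref{eq:mass}),
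\[
\sum_n\EE|V_n|^3\le C\Lambda\eta^{1/2}\le C\eps^4 .
\]
The $V_n$ are centered and $1$-dependent. Let $V=\sum V_n$, and let $V'$ be an independent centered Gaussian vector with the same covariance. For smooth $\varphi$ we have the standard bound
\[
|\EE\varphi(V)-\EE\varphi(V')|\le C\|\varphi'''\|_\infty\sum_n\EE|V_n|^3 .
\]
To verify it, differentiate $\EE\varphi(\sqrt t\,V+\sqrt{1-t}\,V')$ in $t$. In the term with factor $V_n$, expand $\nabla\varphi$ to first order about the point with $V_{n-1},V_n,V_{n+1}$ removed, and then remove $V_{n\pm2}$ from the argument of the Hessian. The constant term has mean zero and the linear term factorizes. With the argument restored, the linear terms cancel the term given by Gaussian integration by parts. Each error is bounded by $\|\varphi'''\|_\infty$ times products of three neighboring $|V_{n'}|$. The covariance is allowed to be singular.

Thus the two values of $\EE\varphi(V)$ differ by at most $C\eps^4\|\varphi'''\|_\infty$. Let $\mathcal R^x=\mathcal R+\prod_i[-x\tau_i,x\tau_i]$. Given the value $z$ of the $\mathcal F$-part, choose $0\le\varphi\le1$ with $\|\varphi'''\|_\infty\le C\eps^{-3}$ so that $\varphi(v)=1$ if $(z_i+\tau_iv_i)_i\in\mathcal R^\eps$, and $\varphi(v)=0$ if $(z_i+\tau_iv_i)_i\notin\mathcal R^{2\eps}$. A product of one-dimensional cutoffs will do, with a constant factor when $\tau_i=0$. We obtain
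\begin{align*}
\PP(S\in\mathcal R)&\le\PP(S^{\mathcal F}+S^{\mathcal L}\in\mathcal R^\eps)+C\eps\\
&\le\PP(S^{*\mathcal F}+S^{*\mathcal L}\in\mathcal R^{2\eps})+C\eps\ \le\ \PP(S^*\in\mathcal R^{3\eps})+C\eps .
\end{align*}

{\it Step 5: removing the enlargement.}
Let $\tau_i>0$. We claim that $S_i^*$ falls in any interval of length $\eps\tau_i$ with probability at most $C\eps$. If $K$ edges have $\|y_{ie}\|\ge\eps\tau_i$, this is (KR). Otherwise, after the $K$ largest terms are deleted, the remaining independent terms are bounded by $\sqrt q\,\eps\tau_i$ and have total variance $\tau_i^2$. The Berry--Esseen theorem then gives the claim.

Hence $\PP(S\in\mathcal R)\le\PP(S^*\in\mathcal R)+C\eps$. The complement of $\mathcal R$ is a disjoint union of at most $2d$ rectangles, which gives the reverse inequality. Averaging over $\zeta$ ends the proof. $\quad\Box$

\begin{Corollary}\label{cor:band}
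For real numbers $c_{i,j,l}$, $i\le d$, and for $a\in G$, let
\[
L^\circ_i(a)=\sum_{j\ne0}\chi_j(a)\sum_{(s,t)\in\mathcal E}c_{i,j,t-s}W_s^{(j)}W_t^{(j)} .
\]
The following hold for every innovation law, with $C=C(q,d)$.

(a) For all rectangles, $|\PP(L^\circ(a)\in\mathcal R)-\PP(L^\circ(0)\in\mathcal R)|\le C(H/b)^{1/60}$.

(b) Suppose that $c=|c_{i,j,l}|>0$ for some $j\neq0$ and $1\le l\le H$, and that $\PP(|W|\ge x)\ge\omega>0$ for some $x>0$. Then for $\lambda\ge0$,
\[
\sup_z\PP(|L_i^\circ(a)-z|\le\lambda)\le C(H/b)^{1/60}+\frac{C}{\omega\sqrt b}\Big(1+\frac{\lambda}{cx^2}\Big).
\]
\end{Corollary}

\paragraph{Proof of Corollary \ref{cor:band}.}
Permuting the columns shows that $L^\circ(a)$ has the law of $S$ in Theorem~\ref{thm:compare}, with
$y_{ie}(\xi)=\sum_{j\ne0}\chi_j(a\oplus\xi)c_{i,j,t-s}W_s^{(j)}W_t^{(j)}$.
The law of the corresponding $S^*$ does not depend on $a$, which proves (a).

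For (b) we may assume $H\le b/2$. There are then at least $b/4$ vertex-disjoint edges of lag $l$. By orthogonality of characters, $\|y_{ie}\|\ge cx^2$ on each of them with probability at least $\omega^2$, independently. By Chebyshev's inequality, at least $b\omega^2/8$ of them have this property, except with probability at most $\min\{1,16/(b\omega^2)\}\le4/(\omega\sqrt b)$. Apply (KR) to intervals of length $cx^2$, and then Theorem~\ref{thm:compare}. $\quad\Box$

\medskip
We now return to the observed data. The following invariance takes the place of asymptotic independence.

\begin{Theorem}\label{thm:invariance}
Assume (L). Let $g_{ij}$, for $i\le d$ and $j\ne0$, be weights with $\langle g_{ij}f\rangle=0$. Suppose that for each $i$ some $g_{ij}f\not\equiv0$. Put $L_i(a)=\sum_{j\ne0}\chi_j(a)A_j(g_{ij})$. Then, for every $a\in G$:

(a) $\sup_{\mathcal R}|\PP(L(a)\in\mathcal R)-\PP(L(0)\in\mathcal R)|\to0$, the supremum being over rectangles;

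(b) $\sup_z\PP(|L_i(a)-z|\le\lambda_b)\to0$ whenever $0\le\lambda_b=o(\sqrt b)$.
\end{Theorem}

\paragraph{Proof of Theorem \ref{thm:invariance}.}
Fix $\eps\in(0,1/2)$, and take $H=\lceil\eps b\rceil$ and $c_{i,j,l}=2c_l(g_{ij})$. By Proposition~\ref{prop:reduce} there is a sequence $\lambda_b'=o(\sqrt b)$ such that $\max_{i,a}|L_i(a)-L_i^\circ(a)|\le\lambda_b'$ with probability tending to one. For each $i$ some $c_{i,j,l}$ with $l\ge1$ is nonzero, and $W$ is not identically zero. So by Corollary~\ref{cor:band}(b), $L_i^\circ(a)$ lies within $\lambda_b+\lambda_b'$ of any given point with probability at most $C\eps^{1/60}+o(1)$. This bounds the quantity in (b). Applied to the endpoints of the sides of $\mathcal R$, and combined with Corollary~\ref{cor:band}(a), it gives the same bound in (a). Let $b\to\infty$ and then $\eps\to0$. $\quad\Box$

\medskip
The next example explains the choice of group. Label the blocks by any abelian group of order $q$. For each nontrivial character $\chi$ form $Y^\chi$ as before, and let $A_\chi=\Re\sum_{t<b}Y^\chi_{t+1}\overline{Y^\chi_t}$ be the lag-one statistic.

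\begin{Proposition}\label{prop:dyadic}
Fix $b\ge2$, and let $X_t=e^{MU_t}$ with $U_t$ i.i.d.\ uniform on $[0,1]$. As $M\to\infty$, the direction of the vector $(A_\chi)_\chi$ converges in law to that of $v(\xi)=(\Re\chi(\xi))_\chi$, where $\xi$ is uniform on the group. The coordinatewise sign changes preserving this limit law are exactly the $(\chi(a))_\chi$ with $a=-a$.
\end{Proposition}

\paragraph{Proof of Proposition \ref{prop:dyadic}.}
We have $qA_\chi=\sum_{t,k,k'}\Re\chi(k-k')X_{kb+t+1}X_{k'b+t}$. Almost surely a single product dominates as $M\to\infty$, and by symmetry its $k-k'$ is uniform. The coordinates of $v(\xi)$ sum to $-1$ unless $\xi=0$. So $v(\xi)$ is never zero, and the direction of $v(0)=(1,\ldots,1)$ has probability exactly $1/q$. A sign change preserving the law must send it to an atom of the same mass. Since $v(a)=v(-a)$, that atom is the direction of some $v(a)$ with $a=-a$, and the sign vector then equals $v(a)$. Conversely, such a sign change sends $v(\xi)$ to $v(a+\xi)$. $\quad\Box$

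\begin{Remark}\rm
A cyclic group thus retains at most two sign changes, and only the dyadic group retains $q$. In the dyadic case all the $A_\chi$ have the same magnitude in the limit. Independence of the skip-sample statistics therefore cannot hold uniformly over innovation laws, even for i.i.d.\ data.
\end{Remark}

\section{Examples of dyadic skip-sampling applicability}\label{se:examples}

\subsection{Ratio statistics}

\begin{Theorem}\label{thm:main}
Assume (L) and (\ref{eq:theta}), and fix $q$. For $1\le k\le q-1$,
\begin{equation}\label{eq:typical}
\PP(\theta<\widehat\theta_{(k)})\to k/q,\qquad\PP(\theta>\widehat\theta_{(q-k)})\to k/q .
\end{equation}
In particular, for $k<q/2$ the interval $[\widehat\theta_{(k)},\widehat\theta_{(q-k)}]$ has coverage tending to $1-2k/q$. Moreover:

(a) $\max_r|\widehat\theta_r-\theta|=O_P(T^{-1/2})$.

(b) If $\PP(|Z_0|>x)$ is regularly varying with index $-\alpha$, where $0<\alpha<2$, then $\max_r|\widehat\theta_r-\theta|=O_P(T^{-1/\alpha+\eta})$ for every $\eta>0$.

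(c) If $\EE Z_0^2<\infty$, then $\sqrt T(\widehat\theta_r-\theta)_{r\ne0}$ converges in law to $\sqrt v\,(N_0-N_r)_{r\ne0}$. Here the $N_r$ are i.i.d.\ standard normal and $v=2\langle(p-\theta m)^2f^2\rangle/\langle mf\rangle^2$.
\end{Theorem}

\paragraph{Proof of Theorem \ref{thm:main}.}
Take $H=\lceil b/4\rceil$ in Proposition~\ref{prop:reduce}. For any weight in use, symmetry gives
\begin{equation}\label{eq:condvar}
\EE\big[B_j^2\ \big|\ |W_t^{(j)}|,\ t\in[b]\big]=4\sum_{(s,t)\in\mathcal E}c_{t-s}^2(W_s^{(j)}W_t^{(j)})^2 .
\end{equation}
By exchangeability, $\EE[(W_s^{(j)}W_t^{(j)})^2/\Gamma_j^2]\le1/(b(b-1))$, with $0/0=0$. As $\sum c_l^2<\infty$, it follows that $B_j/\Gamma_j=O_P(b^{-1/2})$. Also $b/\Gamma_j=O_P(1)$ by the law of large numbers. Put $g=p-\theta m$, so that $\langle gf\rangle=0$, and let $\Gamma=\sum_{j\in J_r}\Gamma_j$. Then
\[
D_r(m)/\Gamma=\langle mf\rangle+o_P(1),\qquad D_r(g)/\Gamma=O_P(b^{-1/2}).
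\]
This proves (a), and shows that all $D_r(m)$ are positive with probability tending to one.

For (\ref{eq:typical}), define
\begin{equation}\label{eq:Q}
Q_a=Q_a(g)=\sum_{j\ne0}\chi_j(a)A_j(g),\qquad a\in G .
\end{equation}
Let $E_a$ be the event that $Q_a$ strictly exceeds at least $q-k$ of the other values. At most $k$ of these events occur, and exactly $k$ occur if there are no ties. Apply Theorem~\ref{thm:invariance} with $g_{rj}=(1-\chi_j(r))g$, for which $L_r(a)=Q_a-Q_{a\oplus r}$. By part (b), ties have vanishing probability. The event $E_a$ says that $L(a)$ lies in a fixed finite disjoint union of rectangles, so part (a) gives $\PP(E_a)-\PP(E_0)\to0$. Hence $\PP(E_0)\to k/q$. Since $Q_0-Q_r=2D_r(g)$, the event $E_0$ coincides with $\{\theta<\widehat\theta_{(k)}\}$ when the denominators are positive. Replacing $g$ by $-g$ gives the other limit.

For $0<\alpha'\le2$ with $\EE|Z_0|^{\alpha'}<\infty$, (\ref{eq:condvar}), Jensen's inequality and subadditivity give
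\begin{equation}\label{eq:moment}
\EE|B_j|^{\alpha'}\le Cb\sum_l|c_l|^{\alpha'}.
\end{equation}
In (b), the series converges for $\alpha'<\alpha$ close to $\alpha$, by Proposition~\ref{prop:reduce}; note that $\delta\le\alpha$ under (L2). So $D_r(g)=O_P(b^{1/\alpha'})$. For large $x$ we have $\PP(|W|>x)\ge\PP(|Z_0|>2\sqrt q\,x)/2$. Hence, for any $\alpha''>\alpha$, we have $\Gamma_j\ge\max_{t\in[b]}(W_t^{(j)})^2\ge b^{2/\alpha''}$ with probability tending to one. This proves (b).

In (c), let $\sigma^2=\mbox{Var}(Z_0)$. The $W_t^{(j)}$ have variance $\sigma^2$ and are uncorrelated across $j$. The lags above $h$ contribute at most $Cb\sum_{l>h}c_l^2$ to the variance of $B_j(g)$. The central limit theorem for finitely dependent sequences therefore shows that the $B_j(g)/\sqrt b$ converge jointly to independent centered normal variables with variance $2\sigma^4\langle g^2f^2\rangle$. Finally, $\Gamma/T\to\sigma^2/2$ in probability, $|J_r|=q/2$, and $|J_r\cap J_{r'}|=q/4$ for $r\ne r'$. The limit thus has variances $2v$ and covariances $v$. $\quad\Box$

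\begin{Remark}\rm
The nominal level is $93.75\%$ for $(q,k)=(32,1)$ and about $95.3\%$ for $(128,3)$. In (c), $v$ is the usual asymptotic variance of the full-sample ratio statistic. The length of the interval, multiplied by $\sqrt{T/v}$, converges in law to the gap between the $k$th and $(q-k)$th of $q-1$ ordered standard normal variables. As $q$ grows with $k/q$ held fixed, this gap tends to the corresponding gap between normal quantiles. With finite variance and large $q$, the asymptotic length is therefore close to that of the normal interval with $v$ known.
\end{Remark}

For finite filters, Theorem~\ref{thm:compare} yields a finite-sample bound that does not involve the innovation law. For $k<q/2$, let $\mathcal C_k$ be the set of real $\vartheta$ such that fewer than $q-k$ of the numbers $D_r(p-\vartheta m)$ are positive and fewer than $q-k$ are negative. This is the interval of Theorem~\ref{thm:main} whenever all $D_r(m)>0$.

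\begin{Theorem}\label{thm:uniform}
Suppose that $\psi$ has finite support, that $p$ and $m$ are trigonometric polynomials, and that (\ref{eq:theta}) holds. There is a constant $C=C(q,\psi,p,m)$ such that, for every $b$ and every innovation law,
\[
\PP(\theta\in\mathcal C_k)\ge1-2k/q-CT^{-1/60}.
\]
If the law has no atoms, then also $\PP(\theta\in\mathcal C_k)\le1-2k/q+CT^{-1/60}$.
\end{Theorem}

\paragraph{Proof of Theorem \ref{thm:uniform}.}
Let $g=p-\theta m$. Fix $H$ at least as large as the length of every nonzero product $\psi_{s-u}g_{s-t}\psi_{t-v}$; we may assume $b\ge2H$. Define $Q_a^\circ$ and $E_a^\circ$ as in the last proof, with $B_j$ in place of $A_j$. Corollary~\ref{cor:band}(a) and the same counting give $\PP(E_0^\circ)\le k/q+Cb^{-1/60}$. For $a\neq a'$, the difference $Q_a^\circ-Q_{a'}^\circ$ is a nonzero polynomial of degree at most one in each $Z_t$. If the law has no atoms, ties therefore have probability zero, and $\PP(E_0^\circ)\ge k/q-Cb^{-1/60}$. The same bounds hold for $-g$, and the two events are disjoint.

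It remains to show that $Q_0-Q_r$ and $Q_0^\circ-Q_r^\circ$ have the same sign, zero included, outside an event of probability $Cb^{-1/60}$. The $\Omega_{uv}$ in (\ref{eq:Omega}) are bounded, and they vanish unless $\rho(u),\rho(v)\le1+H$. Put $\omega=b^{-1/4}$, and choose $x\ge0$ with
\[
\PP(|W|>x)\le\omega\le\PP(|W|\ge x).
\]
Outside an event of probability $C\omega$, the two differences are within $Cx^2$ of each other. If $x=0$ they are equal. If $x>0$, their signs agree unless $|Q_0^\circ-Q_r^\circ|\le Cx^2$. By Corollary~\ref{cor:band}(b), this has probability at most $Cb^{-1/60}+Cb^{-1/4}$. $\quad\Box$

\medskip
No attempt has been made to optimize the exponent $1/60$.

\subsection{Smooth functions of ratio statistics}

Partial autocorrelations and Yule--Walker coefficients are smooth functions of several ratios. A finite mean is enough to cover such parameters.

\begin{Corollary}\label{cor:smooth}
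Assume (L), $\EE|Z_0|<\infty$ and $\langle mf\rangle>0$. Let $\theta=\Phi(\theta_1,\ldots,\theta_d)$, where $\theta_i=\langle p_if\rangle/\langle mf\rangle$ and $\Phi$ is twice continuously differentiable near this point. Put $g_i=p_i-\theta_im$ and $g=\sum_i\partial_i\Phi(\theta_1,\ldots,\theta_d)\,g_i$, and suppose that $gf\not\equiv0$. Then (\ref{eq:typical}) holds for the estimates $\widehat\theta_r=\Phi\big((D_r(p_i)/D_r(m))_{i\le d}\big)$.
\end{Corollary}

\paragraph{Proof of Corollary \ref{cor:smooth}.}
First, $B_j(g_i)=o_P(b)$. Under (L2) with $\delta>1$ this follows from (\ref{eq:moment}). In the other cases $\sum|c_l|<\infty$, and it follows from the $L^1$ law of large numbers at each lag and dominated convergence. Hence $D_r(g_i)=o_P(b)$. The proof of Theorem~\ref{thm:main}(a) also gives $D_r(g_i)/D_r(m)=O_P(b^{-1/2})$. By Taylor's formula,
\[
D_r(m)(\widehat\theta_r-\theta)=D_r(g)+O_P\Big(\max_iD_r(g_i)^2/D_r(m)\Big)=D_r(g)+o_P(\sqrt b).
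\]
By Theorem~\ref{thm:invariance}(b), $\widehat\theta_r-\theta$ has the sign of $D_r(g)$ with probability tending to one. The proof of (\ref{eq:typical}) now applies. $\quad\Box$

\subsection{Whittle scores}

Several restrictions can be tested jointly, with no moment condition beyond (L).

\begin{Corollary}\label{cor:score}
Assume (L) and $q\ge4$. Let $g_1,\ldots,g_d$ be weights with $\langle g_if\rangle=0$ and $g_if\not\equiv0$. Put $M_a=\max_i|Q_a(g_i)|$, with $Q_a$ as in (\ref{eq:Q}). Then the rank of $M_0$ among $(M_a)_{a\in G}$ is asymptotically uniform on $\{1,\ldots,q\}$.
\end{Corollary}

\paragraph{Proof of Corollary \ref{cor:score}.}
The order of $M_a$ and $M_{a\oplus r}$ is determined by the signs of
\[
Q_a(g_i)\pm Q_{a\oplus r}(g_{i'})=\sum_{j\ne0}\chi_j(a)A_j\big(g_i\pm\chi_j(r)g_{i'}\big),\qquad i,i'\le d .
\]
For $r\ne0$ and $q\ge4$, $\chi_j(r)$ takes both signs over $j\ne0$. The functions $(g_i+g_{i'})f$ and $(g_i-g_{i'})f$ cannot both vanish, so Theorem~\ref{thm:invariance} applies. Ties have vanishing probability, and the ranks of all the $M_a$ have asymptotically the same law. These ranks form a permutation, so that law is uniform. $\quad\Box$

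\begin{Remark}\rm
Let $f_\phi$ be the power transfer function of an ARMA model with coefficient vector $\phi$, whose two polynomials have constant term one and no zeros in the closed unit disc. Take $g_i=\partial f_\phi^{-1}/\partial\phi_i$. These weights have exponentially decaying coefficients, and $g_if_\phi=-\partial\log f_\phi/\partial\phi_i$ is nonzero with mean zero. Retain those $\phi$ for which $M_0$ is not among the $k$ largest values. Under (L1), if $f$ is proportional to $f_{\phi_0}$, this region covers $\phi_0$ with probability tending to $1-k/q$. The true filter need not be the causal and invertible one.
\end{Remark}

\end{document}
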